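\documentclass[11pt,reqno]{amsart}
\usepackage[square]{natbib}
\usepackage{fullpage,amssymb,amsmath,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Nonlinear Acceleration with Frozen Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extrapolation accelerates gradient descent without using the strong convexity constant. For stochastic algorithms, its accelerated rate was known in the limit of vanishing noise. We show that this rate holds at full noise level if the samples of one epoch are drawn once and replayed in all later epochs. Up to logarithmic factors, extrapolating SGD, SVRG, coordinate descent or Kaczmarz's method then matches their optimally tuned accelerated versions. The bounds are non-asymptotic on quadratics and, for SVRG, hold locally on smooth finite sums. With fresh samples, in contrast, there are problems where no combination of the iterates gains more than a logarithm. The main tool is a Chernoff-type bound for \emph{products} of random contractions. It holds in relative error, for steps as large as exact projections, after a number of factors that does not depend on the condition number.
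\end{abstract}

\maketitle

\section{Introduction}

We study the minimization of
\[
F(x)=\E[f_\omega(x)],\qquad x\in\mathbb R^d,
\]
where each $f_\omega$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex with minimizer $x^*$, and a step uses the gradient of one sampled function. If $F$ is an average of $N$ functions, SVRG \citep{JZ} halves the error with $O(N+L/\mu)$ gradients. Catalyst \citep{LMH} and Katyusha \citep{AZ} bring this down to $\tilde O(N+\sqrt{NL/\mu})$, which is optimal \citep{WS}. Similar square roots are known for coordinate descent and Kaczmarz's method \citep{LS,LW}, and for SGD on least squares \citep{JKKNS}. These methods modify the iteration and tune it with $\mu$, which must be known or handled by restarts \citep{FQ}.

Regularized nonlinear acceleration (RNA), a version of the method of \citet{And} due to \citet{SAB16}, only recombines the iterates of a given algorithm. \citet{SAB17} applied it to stochastic algorithms, and observed that extrapolated SVRG competes with Katyusha. Their analysis gives the accelerated rate when the ratio between the noise and the distance to the optimum tends to zero. This ratio does not vanish for SVRG, and it grows as SGD converges. Later analyses of stochastic extrapolation prove convergence with safeguards, at rates comparable to those of the base method \citep{WBL,SG}. To our knowledge, it has remained open whether extrapolating a stochastic algorithm can achieve the accelerated complexity.

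We show that it can, after one change to the sampling: \emph{every epoch uses the same random seed}. The snapshots then follow a deterministic iteration, and all the randomness is moved into its Jacobian. For SGD on a quadratic, this Jacobian is a product $Q=(I-X_m)\cdots(I-X_1)$ with i.i.d.\ matrices $0\preceq X_t\preceq I$. Our main result, Theorem~\ref{thm:product}, states that if $X_t\preceq\nu\,\E X_t$, then with high probability
\begin{equation}\label{eq:intro}
\big\|(I-\E Q)^{-1/2}(Q-\E Q)(I-\E Q)^{-1/2}\big\|\le\varepsilon
\quad\text{for an epoch length}\quad m=\tilde O(\nu/\varepsilon^2).
\end{equation}
For a sum of $N$ terms one can always take $\nu=N$. A single frozen epoch thus acts like the mean epoch in all directions at once, including those where it makes almost no progress. This bound, and an analogue for SVRG, have the following consequences. No algorithm below uses $\mu$.
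\begin{itemize}
\item RNA on Kaczmarz's method or coordinate descent matches the accelerated rates of \citet{LS}. With symmetric sweeps, a fixed number of small eigenvalues only costs a logarithmic factor.
\item RNA on constant step SGD for least squares reaches the statistical error $O(\sigma^2d/m)$ from $m$ samples in $\tilde O(m+\sqrt{mL/\mu})$ steps, without variance reduction and without knowing the noise level $\sigma$.
\item RNA on SVRG needs $\tilde O(N+\sqrt{NL/\mu})$ gradients to halve the error, globally on quadratics and locally on smooth problems.
\end{itemize}

Fixing the seed is a classical device in simulation \citep{Rob}. \citet{Saad} tests extrapolation on a repeated mini-batch, and \citet{DNRY} reuse sampled blocks in a momentum method. Krylov acceleration of cyclic sweeps goes back to \citet{BE}, and \citet{BM21} apply Anderson acceleration to cyclic coordinate descent. Their rates depend on the spectrum of the sweep, which can be poor: a cyclic order may lose a factor of order $d^2$ against random sampling, on an example where all permutations are equivalent \citep{SY}. On isotropic data, \citet{DABR} find instead that a single shuffle does well. Bound \eqref{eq:intro} locates the spectrum of an i.i.d.\ sweep for any conditioning. It does not follow from the concentration bounds for products of \citet{HNTW}, which are in absolute error and scale with $\sum_t\E\|X_t-\E X_t\|^2$, a quantity that grows with $m$.

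Section~\ref{s:algo} describes the algorithm and Section~\ref{s:extra} analyzes extrapolation of almost symmetric iterations. Section~\ref{s:model} introduces the random updates and Section~\ref{s:conc} proves \eqref{eq:intro}. Section~\ref{s:appli} derives the complexity bounds, and shows that they fail with fresh samples. The results we import are stated in the Appendix.

\section{Regularized Nonlinear Acceleration with a Frozen Seed}\label{s:algo}

An \emph{epoch} runs $m$ steps of a stochastic algorithm from a given point. Once its $m$ samples are fixed, it is a deterministic map $g:\mathbb R^d\to\mathbb R^d$.

\begin{algorithm}[H]
\caption{RNA with a frozen seed}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A point $x_0$, an epoch length $m$, an integer $k\ge1$ and $\lambda\ge0$.
\STATE Draw $m$ i.i.d.\ samples, once. Let $g$ be the epoch that uses them.
\STATE Run $x_{i+1}=g(x_i)$ for $i=0,\dots,k$. Form $R=[r_0,\dots,r_k]$ with $r_i=x_{i+1}-x_i$.
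\STATE Find $c$ minimizing $\|Rc\|^2+\lambda\|c\|^2$ subject to $\ones^Tc=1$.
\ENSURE $\hat x=\sum_{i=0}^kc_ix_i$.
\end{algorithmic}
\end{algorithm}

The extrapolation step is that of \citet{SAB16}. Acceleration requires large coefficients $c_i$, and these amplify any noise that changes between epochs. With a frozen seed and an affine map $g$, the residuals form an exact Krylov sequence, so there is nothing to amplify. In exchange, $g$ has a random nonsymmetric Jacobian, which we need to control.

We work in exact arithmetic and count stochastic steps. Step~3 adds $O(k^2d+k^3)$ operations. For affine $g$ and $\lambda=0$, the output is the $k$th GMRES iterate for $x=g(x)$, and is best computed as such.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_M^2=v^TMv$, $\delta\in(0,1)$ is a failure probability, and $C$ denotes universal constants. The notation $\tilde O$ hides powers of the logarithms of $d$, $m$, $k$, $1/\delta$ and the condition number.

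\section{Convergence for Almost Symmetric Iterations}\label{s:extra}

Following \citet{CKP}, we call a matrix $T$ an \emph{$\varepsilon$-approximation} of a symmetric matrix $A\succ0$ if
\[
\|A^{-1/2}(T-A)A^{-1/2}\|\le\varepsilon .
\]
For $\kappa\in(0,1]$ we write
\begin{equation}\label{eq:rho}
\varepsilon_k=\frac1{4\log(ek)},\qquad \rho_k(\kappa)=\frac5\kappa\,e^{-k\sqrt\kappa/3}.
\end{equation}
Like \citet{BSA}, we handle asymmetry through the numerical range. A relative error $\varepsilon_k$, which is only logarithmically small, is enough to keep the square root.

\begin{proposition}[Acceleration]\label{prop:acc}
Let $T$ be an $\varepsilon_k$-approximation of $A$, with $\kappa I\preceq A\preceq I$. Then $\|T\|\le5/4$ and $\|T^{-1}\|\le4/(3\kappa)$. Moreover, some real polynomial $p$ of degree at most $k$ satisfies $p(0)=1$ and $\|p(T)\|\le3e^{-k\sqrt\kappa/3}$.
\end{proposition}
\begin{proof}
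Let $\varepsilon=\varepsilon_k\le1/4$. We have $\|T\|\le1+\varepsilon$. For a complex unit vector $u$, the point $z=u^*Tu$ satisfies $|z-a|\le\varepsilon a$, where $a=u^*Au\in[\kappa,1]$. Thus $\operatorname{Re}z\ge3\kappa/4$, which bounds $\|T^{-1}\|$.

If $k\sqrt\kappa\le1$, take $p=1$. Otherwise, note that $|\arg(z-\kappa/2)|\le\arcsin2\varepsilon$ and $|\arg(2-z)|\le\arcsin\varepsilon$. Since $\arcsin s\le\pi s/3$ on $[0,1/2]$, the numerical range of $T$ lies in the closed convex lens
\[
\Big|\arg\frac{z-\kappa/2}{2-z}\Big|\le\pi\varepsilon .
\]
Its exterior is mapped conformally onto the exterior of the unit disc by
\[
\phi(z)=\frac{1+w^\beta}{1-w^\beta},\qquad w=\frac{z-\kappa/2}{z-2},\qquad\beta=\frac1{2(1-\varepsilon)}\le\frac12+\varepsilon ,
\]
and $\phi(\infty)=\infty$. Hence $1/|\phi(0)|\le\exp(-2(\kappa/4)^\beta)$. As $\kappa^\varepsilon\ge k^{-2\varepsilon}\ge e^{-1/2}$, we get $(\kappa/4)^\beta\ge4^{-3/4}e^{-1/2}\sqrt\kappa\ge\sqrt\kappa/6$. Proposition~\ref{prop:faber} concludes.
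\end{proof}

\begin{proposition}[Extrapolation]\label{prop:extra}
Let $x^\circ$ be a fixed point of $g$ and $T=I-g'(x^\circ)$. Suppose that $STS^{-1}$ is an $\varepsilon_k$-approximation of a matrix $A$ with $\kappa I\preceq A\preceq I$, and let $\chi=\|S\|\|S^{-1}\|$.
\begin{enumerate}
\item[(i)] If $g$ is affine and $\lambda=0$, then $\|\hat x-x^\circ\|\le\chi^2\rho_k(\kappa)\|x_0-x^\circ\|$ for all $x_0$.
\item[(ii)] If $g'$ is Lipschitz near $x^\circ$ and $\lambda=\|r_0\|^3$, then
$\displaystyle\limsup_{x_0\to x^\circ}\frac{\|\hat x-x^\circ\|}{\|x_0-x^\circ\|}\le\chi^2\rho_k(\kappa)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $p$ from Proposition~\ref{prop:acc} applied to $STS^{-1}$, so that $\|T^{-1}\|\|Tp(T)\|\le\chi^2\rho_k(\kappa)$. Write $p(z)=\sum_ic_i^\star(1-z)^i$. Then $\ones^Tc^\star=1$. Let $s=\|x_0-x^\circ\|$.

In case (i), $r_i=-T(x_i-x^\circ)=-T(I-T)^i(x_0-x^\circ)$, and so
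\[
\|T(\hat x-x^\circ)\|=\|Rc\|\le\|Rc^\star\|\le\|Tp(T)\|\,s .
\]
In case (ii), both expressions for $r_i$ hold up to $O(s^2)$, and $\lambda=\Theta(s^3)$. Comparing $c$ with $c^\star$ gives
\[
(\|Rc\|^2+\lambda\|c\|^2)^{1/2}\le\|Tp(T)\|\,s+O(s^{3/2}).
\]
In particular $\|c\|=O(s^{-1/2})$, so that $T(\hat x-x^\circ)=-Rc+O(s^{3/2})$. The claim follows.
\end{proof}

\section{Random Linear Updates}\label{s:model}

We now consider epochs $g(z_0)=z_m$ made of steps
\begin{equation}\label{eq:step}
z_t-x^*=(I-X_t)(z_{t-1}-x^*)+\zeta_t .
\end{equation}
The vectors $\zeta_t$ are arbitrary, but do not depend on $z_0$. The $X_t$ are i.i.d.\ copies of a symmetric matrix $X$ with
\begin{equation}\label{eq:model}
0\preceq X\preceq I,\qquad H=\E X\succ0,\qquad X\preceq\nu H .
\end{equation}
Necessarily $\nu\ge1$. This describes SGD on convex quadratics, with $X_t=h\nabla^2f_{\omega_t}$ and any step size $h\le1/L$. If $X$ is uniform over $N$ values, the last condition holds with $\nu=N$.

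For $0\le s\le t\le m$, define
\[
G=I-H,\qquad Q_{s,t}=(I-X_t)\cdots(I-X_{s+1}),\qquad E_{s,t}=Q_{s,t}-G^{t-s},
\]
and abbreviate $Q_t=Q_{0,t}$, $E_t=E_{0,t}$. Reversing the order of the factors shows that $E_{s,t}$ and $E_{s,t}^T$ both have the law of $E_{t-s}$. We want to compare $I-Q_m$ with its mean $A$, and will use a simpler weight $P$, where
\[
A=I-G^m,\qquad P=I+(mH)^{-1}.
\]
The following scalar inequalities are checked on the eigenvalues of $H$:
\begin{equation}\label{eq:scalar}
A^{-1}\preceq P,\qquad I-G^{2t}\preceq2tH,\qquad\|H^{1/2}G^t\|^2\le1/t .
\end{equation}
From \eqref{eq:model} we get $X^2\preceq X$ and $XH^{-1}X\preceq\nu X$. The first gives $(I-X)^2\preceq I-X$. Telescoping, then taking expectations with $\E Q_t^TQ_t\succeq G^{2t}$, yields the energy bounds
\begin{equation}\label{eq:energy}
\sum_{s=1}^tQ_{s-1}^TX_sQ_{s-1}\preceq I-Q_t^TQ_t,\qquad
\sum_{s=0}^{t-1}\E\,Q_s^THQ_s\preceq I-G^{2t}.
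\end{equation}
Finally, for $t\le n$,
\begin{equation}\label{eq:split}
E_n=Q_{t,n}E_t+E_{t,n}G^t=G^{n-t}E_t+E_{t,n}Q_t .
\end{equation}

\section{Concentration Analysis of a Frozen Epoch}\label{s:conc}

The factors $I-X_t$ may be far from the identity, so $Q_m$ is not a small perturbation of its mean step by step. We first prove a crude bound on $Q_t$ that holds for all vectors, and a sharp second moment bound for each fixed vector. The noncommutative John--Nirenberg inequality combines them into a uniform bound on the directions where $H$ is small. The other directions are then controlled by dissipation. We write $\E_t$ for the expectation given $X_1,\dots,X_t$, and
\[
\ell=\log(2dm/\delta).
\]

\begin{proposition}[Stability]\label{prop:stab}
If $\sum_{s\le t}X_s\preceq2mH$, then $J_t=P^{-1/2}Q_tP^{1/2}$ satisfies $\|J_t\|\le4$.
\end{proposition}
\begin{proof}
Let $v_s=Q_sv$. Using $X_s^2\preceq X_s$,
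\[
\|v_s-v\|^2-\|v_{s-1}-v\|^2\le2v^TX_sv_{s-1}-\|v_{s-1}\|_{X_s}^2\le\|v\|_{X_s}^2 .
\]
Summing gives $\|(Q_t-I)(mH)^{-1/2}\|^2\le2$. Together with $\|Q_t-I\|\le2$, this yields $\|(Q_t-I)P^{1/2}\|^2\le6$. Since $P\succeq I$, we obtain $\|J_t\|\le1+\sqrt6$.
\end{proof}

\begin{proposition}[Variance]\label{prop:var}
For $t\le m$, the matrix $Z_t=H^{-1/2}E_tP^{1/2}$ satisfies
\[
\E\,Z_t^TZ_t\preceq3\nu I,\qquad\E\,Z_tZ_t^T\preceq6\nu I .
\]
\end{proposition}
\begin{proof}
Iterating \eqref{eq:split} gives, for a fixed vector $v$,
\begin{equation}\label{eq:duhamel}
E_tv=\sum_{s=1}^tG^{t-s}(H-X_s)Q_{s-1}v=\sum_{s=1}^tQ_{s,t}(H-X_s)G^{s-1}v .
\end{equation}
The terms are martingale differences, forward in time in the first sum and backward in the second. Since $\E(H-X)H^{-1}(H-X)\preceq\nu H$, the first sum and \eqref{eq:energy} give
\begin{equation}\label{eq:var1}
\E\|E_tv\|_{H^{-1}}^2\le\nu\sum_{s<t}\E\|Q_sv\|_H^2\le\nu\,v^T(I-G^{2t})v .
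\end{equation}
By \eqref{eq:scalar} we have $P(I-G^{2t})\preceq3I$, which proves the first claim.

We next show that
\begin{equation}\label{eq:var2}
\E\|E_tv\|^2\le4\nu\|v\|_H^2 .
\end{equation}
The linear map $\mathcal T(M)=\E(I-X)M(I-X)$ preserves the semidefinite order, and
\[
\mathcal T(I)\preceq I-H,\qquad\mathcal T(H^{-1})\preceq H^{-1}-2I+\nu H .
\]
Thus $U=H^{-1}+\nu I$ satisfies $\mathcal T(U)\preceq U-2I$. The matrices $D_j=\mathcal T^j(I)=\E Q_j^TQ_j$ are therefore nonincreasing, with $\sum_{j\ge0}D_j\preceq U/2$. The matrices $\Gamma_j=\E(H-X)D_j(H-X)$ are nonincreasing too, and
\[
\sum_{j\ge0}\Gamma_j\preceq\tfrac12\E\,XUX\preceq\nu H,\qquad\text{so that}\qquad\Gamma_j\preceq\frac{\nu H}{j+1}.
\]
The second sum in \eqref{eq:duhamel} gives $\E\|E_tv\|^2=\sum_{j=0}^{t-1}\|G^{t-1-j}v\|^2_{\Gamma_j}$. For $1\le j\le t-1$ we have $\|G^{t-1-j}-G^{t-1}\|\le j/(t-1)$, because $x^a(1-x^j)\le j/(a+j)$ on $[0,1]$. Hence
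\[
\E\|E_tv\|^2\le2\sum_{j=0}^{t-1}\|G^{t-1}v\|_{\Gamma_j}^2+2\sum_{j=1}^{t-1}\frac\nu{j+1}\,\frac{j^2}{(t-1)^2}\,\|v\|_H^2\le4\nu\|v\|_H^2 .
\]
This is \eqref{eq:var2}. Adding $1/m$ times \eqref{eq:var1} gives $\E\|E_tv\|_P^2\le6\nu\|v\|_H^2$. Since $E_t^T$ has the law of $E_t$, this is the second claim.
\end{proof}

\begin{proposition}[Slow directions]\label{prop:slow}
Let $m\ge12\nu\ell$. With probability at least $1-\delta/2$, for all $0\le s\le t\le m$,
\begin{equation}\label{eq:slow}
\|H^{-1/2}E_{s,t}P^{1/2}\|\le b\quad\text{and}\quad\|P^{1/2}E_{s,t}H^{-1/2}\|\le b,\qquad\text{where } b=C\ell\sqrt\nu .
\end{equation}
\end{proposition}
\begin{proof}
The assumption implies $m\ge9$, $\ell\ge1$ and $\nu\le m$. Let $\tau$ be the first $t$ such that $\sum_{s\le t}X_s\not\preceq2mH$, with $\tau=\infty$ if there is none. By Proposition~\ref{prop:tropp}(i), $\Prob(\tau\le m)\le de^{-m/(3\nu)}\le de^{-4\ell}$.

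Fix $n\le m$ and consider the martingale $M_t=\E_tZ_n=H^{-1/2}G^{n-t}E_tP^{1/2}$, for $0\le t\le n$. It starts at zero and, by \eqref{eq:split},
\[
M_n-M_t=\big(H^{-1/2}E_{t,n}P^{1/2}\big)J_t,\qquad
M_{t+1}-M_t=G^{n-t-1}H^{-1/2}(H-X_{t+1})P^{1/2}J_t .
\]
On the event $\{t<\tau\}$ we have $\|J_t\|\le4$ by Proposition~\ref{prop:stab}. The matrix $H^{-1/2}E_{t,n}P^{1/2}$ is independent of $X_1,\dots,X_t$ and has the law of $Z_{n-t}$. On this event, Proposition~\ref{prop:var} thus gives
\[
\E_t(M_n-M_t)^T(M_n-M_t)\preceq48\nu I,\qquad\E_t(M_n-M_t)(M_n-M_t)^T\preceq96\nu I .
\]
Also $\|H^{-1/2}XP^{1/2}\|\le\|H^{-1/2}X^{1/2}\|\|X^{1/2}P^{1/2}\|\le\sqrt{2\nu}$, and by Jensen's inequality the same bound holds with $H$ in place of $X$. So $\|M_{t+1}-M_t\|\le8\sqrt{2\nu}$ on $\{t<\tau\}$.

Stopping at $\tau$ can only decrease the two conditional second moments, since each is a sum of positive semidefinite contributions of the increments. The stopped martingale $M_{\min(t,\tau)}$ therefore satisfies the assumptions of Proposition~\ref{prop:jn} with $B=12\sqrt\nu$. Taking $q=4\ell$ there, we obtain
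\[
\Prob(\|Z_n\|>b)\le de^{-4\ell}+\Prob(\tau\le m)\le2de^{-4\ell}.
\]
Up to transposition, each matrix in \eqref{eq:slow} has the law of $Z_{t-s}$. At most $2m^2$ of them are nonzero, and $4dm^2e^{-4\ell}\le\delta/2$.
\end{proof}

The next step uses an interpolation argument in the manner of \citet{Nash}. By \eqref{eq:slow}, a large error $E_tv$ has to lie in directions where $H$ is large, and there it is quickly dissipated.

\begin{proposition}[Fast directions]\label{prop:fast}
Let $m\ge12\nu\ell$ and assume $\eta=b\sqrt{\ell/m}\le1$. With probability at least $1-\delta$, both \eqref{eq:slow} and $\|E_m\|\le53\eta$ hold.
\end{proposition}
\begin{proof}
Let $n=\lfloor m/2\rfloor\ge m/3$. By \eqref{eq:energy}, Proposition~\ref{prop:compare} applies to the matrices $Q_{t-1}^TX_tQ_{t-1}$ with $a=\beta=1$. Outside an event of probability $de^{-\ell}\le\delta/4$, it gives $\sum_{t<n}Q_t^THQ_t\preceq4\ell I$. Suppose that this bound and \eqref{eq:slow} hold.

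Since $\sum_{t\ge0}G^tHG^t\preceq I$, every unit vector $v$ satisfies $\sum_{t<n}\|E_tv\|_H^2\le10\ell$. The interval $[n/3,n-1]$ contains at least $n/3$ integers. One of them, which depends on $v$, has $\|E_tv\|_H^2\le90\ell/m$. For this $t\ge m/9$, by \eqref{eq:slow} and \eqref{eq:scalar},
\[
\|E_tv\|^2\le\|E_tv\|_H\|E_tv\|_{H^{-1}}\le10\eta,\qquad
\|E_{t,n}G^tv\|\le b\,\|H^{1/2}G^t\|\le3\eta .
\]
As $\|Q_{t,n}\|\le1$, the first identity in \eqref{eq:split} gives $\|E_nv\|\le\sqrt{10\eta}+3\eta$. Hence $\|E_n\|\le7\sqrt\eta$.

The same argument for $X_{n+1},\dots,X_m$ gives $\|E_{n,m}\|\le7\sqrt\eta$, outside another event of probability $\delta/4$. Finally
\[
E_m=E_{n,m}E_n+E_{n,m}G^n+G^{m-n}E_n .
\]
The first term has norm at most $49\eta$. By \eqref{eq:slow} and \eqref{eq:scalar}, each of the other two has norm at most $b\sqrt{3/m}\le2\eta$.
\end{proof}

\begin{theorem}\label{thm:product}
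Assume \eqref{eq:model} and let $\varepsilon\in(0,1]$. If
\[
m\ge C\,\nu\,\varepsilon^{-2}\log^3(2dm/\delta),
\]
then with probability at least $1-\delta$, the matrix $I-Q_m$ is an $\varepsilon$-approximation of $A=I-\E Q_m$.
\end{theorem}
\begin{proof}
For $C$ large enough, $m\ge12\nu\ell$ and $55\eta\le\varepsilon$. We apply $\|P^{1/2}w\|\le\|w\|+\|(mH)^{-1/2}w\|$ on the left and then on the right of $E_m$. On the event of Proposition~\ref{prop:fast}, using $A^{-1}\preceq P$,
\[
\|A^{-1/2}E_mA^{-1/2}\|\le\|P^{1/2}E_mP^{1/2}\|\le\|E_m\|+2b/\sqrt m\le55\eta . \qedhere
\]
\end{proof}

The condition on $m$ involves neither the size of $X$ nor the spectrum of $H$. Replacing $X$ by $hX$ and letting $h\to0$ gives back the matrix Chernoff bound for sums, with a larger power of the logarithm. The dependence on $\nu$ is optimal up to logarithms: if $X$ projects on a random coordinate, then $\nu=d$, and $I-Q_m$ is singular until all coordinates have been drawn.

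\section{Accelerating Stochastic Algorithms}\label{s:appli}

\subsection{Kaczmarz's method and coordinate descent}
Let $\theta=\theta_1\le\dots\le\theta_d$ be the eigenvalues of $H$. The mean of \eqref{eq:step} needs about $1/\theta$ steps to halve the error. By \eqref{eq:scalar}, the $j$th smallest eigenvalue of $A$ is at least $\frac12\min(1,m\theta_j)$.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:model} and $m\ge C\nu\ell^3\log^2(ek)$. With probability at least $1-\delta$, the epoch $g$ has a unique fixed point $x^\circ$, and for all $x_0$ Algorithm~\ref{alg} with $\lambda=0$ satisfies
\[
\|\hat x-x^\circ\|\le\frac5\kappa\,e^{-k\sqrt\kappa/3}\,\|x_0-x^\circ\|,\qquad\kappa=\tfrac12\min(1,m\theta).
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:product}, for $\varepsilon=\varepsilon_k$, with Proposition~\ref{prop:extra}(i), for $S=I$.
\end{proof}

With the shortest admissible epoch, a relative accuracy $\alpha\le1/2$ is reached in
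\begin{equation}\label{eq:complexity}
m(k+1)=\tilde O\big((\nu+\sqrt{\nu/\theta})\log(1/\alpha)\big)
\end{equation}
steps. When all $\zeta_t$ vanish, $x^\circ=x^*$. This covers two classical methods.
\begin{itemize}
\item \textbf{Kaczmarz.} For a consistent system with $N$ unit rows $a_i$ spanning $\mathbb R^d$, sampled uniformly, we have $X=a_ia_i^T$ and $\nu=N$.
\item \textbf{Coordinate descent.} For a quadratic with Hessian $M\succ0$ of unit diagonal, we have $X=M^{1/2}e_ie_i^TM^{1/2}$ in the variables $M^{1/2}x$, with $H=M/d$ and $\nu=d$. Extrapolating in the original variables amounts to $S=M^{1/2}$ in Proposition~\ref{prop:extra}, which only changes a logarithm.
\end{itemize}
In both cases \eqref{eq:complexity} is, up to logarithms, the complexity of the tuned momentum methods of \citet{LS} and \citet{LW}.

Extrapolation can also exploit the rest of the spectrum. Consider the symmetric epoch of \citet{BE}, which performs steps $1,\dots,m$ and then $m,\dots,1$.

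\begin{corollary}\label{cor:sym}
Assume \eqref{eq:model} and $m\ge C\nu\ell^3$, and let $\kappa_j=\frac14\min(1,m\theta_j)$. With probability at least $1-\delta$, the symmetric epoch has a unique fixed point $x^\circ$, and for all $x_0$, $k$ and $0\le r\le\min(k,d-1)$, Algorithm~\ref{alg} with $\lambda=0$ satisfies
\[
\|\hat x-x^\circ\|\le2\kappa_1^{-(r+1)}e^{-2(k-r)\sqrt{\kappa_{r+1}}}\,\|x_0-x^\circ\| .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:product} with $\varepsilon=1/2$, and let $M=G^m+A/2=I-A/2$. By the Cauchy--Schwarz inequality,
\[
u^TQ_mv\le\|u\|_{G^m}\|v\|_{G^m}+\tfrac12\|u\|_A\|v\|_A\le\|u\|_M\|v\|_M\le\|u\|\|v\|_M .
\]
The symmetric epoch has $T=I-Q_m^TQ_m$, so $A/2\preceq T\preceq I$. The ordered eigenvalues of $T$ thus satisfy $t_j\ge\kappa_j$. We use the standard polynomial for outlying eigenvalues: $p(z)$ is $\prod_{j\le r}(1-z/t_j)$ times the Chebyshev polynomial of degree $k-r$ for $[\kappa_{r+1},1]$, normalized at $0$. Then $\|p(T)\|\le2\kappa_1^{-r}e^{-2(k-r)\sqrt{\kappa_{r+1}}}$. We conclude as in Proposition~\ref{prop:extra}(i).
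\end{proof}

For fixed $r$, this replaces $\theta_1$ by $\theta_{r+1}$ in \eqref{eq:complexity}, outside of logarithms. The momentum bounds cited above have no such feature. Since $T$ is symmetric, $\hat x$ can here be computed by MINRES with $O(d)$ memory.

\subsection{Stochastic gradient descent}
Let $(a_t,y_t)$, $t=1,\dots,m$, be i.i.d.\ with $y_t=a_t^Tx^*+\xi_t$ and $\Sigma=\E\,a_ta_t^T\succeq\mu I$. We assume
\[
\|a_t\|^2\le L,\qquad a_t^T\Sigma^{-1}a_t\le\nu,\qquad\E[\xi_t\mid a_t]=0,\qquad\E[\xi_t^2\mid a_t]\le\sigma^2 .
\]
An epoch is one pass $z_t=z_{t-1}-h(a_t^Tz_{t-1}-y_t)a_t$ with $h=1/(4L)$. Freezing the seed means cycling through the data in a fixed order. We run Algorithm~\ref{alg} with $\lambda=0$ from a deterministic $x_0$, make one more pass from $z_0=\hat x$, and return $\bar x=\frac1m\sum_{t<m}z_t$.

\begin{theorem}\label{thm:sgd}
Let $m\ge C\nu\ell^3\log^2(ek)$ and $\kappa=\frac12\min(1,m\mu/(4L))$. There is an event $\Omega$ of probability at least $1-\delta$, depending only on $a_1,\dots,a_m$, such that
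\[
\Big(\E\big[1_\Omega\|\bar x-x^*\|_\Sigma^2\big]\Big)^{1/2}\le5\sigma\sqrt{\frac dm}+\frac5\kappa\,e^{-k\sqrt\kappa/3}\Big(\sqrt L\,\|x_0-x^*\|+\sigma\sqrt{\frac d\kappa}\Big).
\]
\end{theorem}
\begin{proof}
The pass has the form \eqref{eq:step}--\eqref{eq:model}, with $X_t=ha_ta_t^T$, $H=h\Sigma$ and $\zeta_t=h\xi_ta_t$. Let $\Omega$ be the event that $T=I-Q_m$ is an $\varepsilon_k$-approximation of $A$. On $\Omega$, the fixed point is $x^\circ=x^*+T^{-1}w$ with $w=\sum_tQ_{t,m}\zeta_t$. Given $a=(a_1,\dots,a_m)$, the $\xi_t$ are independent and centered. Telescoping as in \eqref{eq:energy},
\[
\E[ww^T\mid a]\preceq h\sigma^2\sum_{t=1}^mQ_{t,m}X_tQ_{t,m}^T\preceq h\sigma^2(I-Q_mQ_m^T)\preceq h\sigma^2(T+T^T).
\]
On $\Omega$ we have $\|A^{1/2}T^{-1}A^{1/2}\|\le4/3$, and so
\begin{equation}\label{eq:cov}
\E[(x^\circ-x^*)(x^\circ-x^*)^T\mid a]\preceq h\sigma^2(T^{-1}+T^{-T})\preceq3h\sigma^2A^{-1}.
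\end{equation}
Let $\bar Q=\frac1m\sum_{t<m}Q_t$, and let $\bar w$ be the error of one averaged pass started at $x^*$. Then
\[
\bar x-x^*=\bar w+\bar Q(x^\circ-x^*)+\bar Q(\hat x-x^\circ).
\]
For the first term, Proposition~\ref{prop:bm} gives $\E\|\bar w\|_\Sigma^2\le4\sigma^2d/m$. For the second, convexity, \eqref{eq:cov}, \eqref{eq:energy} and $I-G^{2m}\preceq2A$ give
\[
\E\big[1_\Omega\|\bar Q(x^\circ-x^*)\|_\Sigma^2\big]\le\frac{3\sigma^2}m\tr\Big(A^{-1}\sum_{t<m}\E\,Q_t^THQ_t\Big)\le\frac{6\sigma^2d}m .
\]
By Proposition~\ref{prop:extra}(i), the third term has $\Sigma$-norm at most $\sqrt L\rho_k(\kappa)(\|x_0-x^*\|+\|x^\circ-x^*\|)$ on $\Omega$. By \eqref{eq:cov}, $L\,\E[1_\Omega\|x^\circ-x^*\|^2]\le\sigma^2d/\kappa$. We conclude by Minkowski's inequality and $2+\sqrt6\le5$.
\end{proof}

The first term is the statistical rate of least squares. The second falls below it after $\tilde O(m+\sqrt{mL/\mu})$ steps, where $\tilde O$ now includes the logarithm of the initial signal-to-noise ratio. The algorithm uses none of $\mu$, $\nu$, $\sigma$ or $\|x_0-x^*\|$.

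\subsection{Finite sums of functions}
Let $F=\frac1N\sum_{i=1}^Nf_i$ be $\mu$-strongly convex. Each $f_i$ is convex and $L$-smooth, with a Hessian that is Lipschitz near $x^*$. We use SVRG with averaged snapshots \citep{XZ}, $m=N$ and uniform indices $i_t$:
\[
z_0=x,\qquad z_t=z_{t-1}-h\big(\nabla f_{i_t}(z_{t-1})-\nabla f_{i_t}(x)+\nabla F(x)\big),\qquad g(x)=\frac1m\sum_{t=1}^mz_t .
\]
For every seed, $g(x^*)=x^*$ and $g'$ is Lipschitz near $x^*$. Set $X_t=h\nabla^2f_{i_t}(x^*)$, and define $H$, $G$, $A$ as before. Differentiating the recursion at $x^*$ shows that $z_t$ has Jacobian $I-B_tH$, where $B_0=0$ and $B_t=(I-X_t)B_{t-1}+I$. Thus
\[
T=I-g'(x^*)=WH,\qquad W=\frac1m\sum_{t=1}^mB_t .
\]
This Jacobian is no longer a single product. We prove the analogue of Theorem~\ref{thm:product} directly, at the price of a logarithm in the step size.

\begin{proposition}[SVRG epoch]\label{prop:svrg}
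Let $\varepsilon\in(0,1]$ and $\gamma=hL\le\varepsilon^2/(150\log(3dm/\delta))$. With probability at least $1-\delta$, the matrix $H^{1/2}TH^{-1/2}$ is an $\varepsilon$-approximation of $\bar A=H\,\E W$. Moreover $A/2\preceq\bar A\preceq A$.
\end{proposition}
\begin{proof}
Let $\bar B_t=\E B_t=\sum_{j<t}G^j$ and $\bar B=\bar B_m=H^{-1}A$. We have $\frac tm\bar B\preceq\bar B_t\preceq\bar B$, so $\bar B/2\preceq\E W\preceq\bar B$. This gives the bounds on $\bar A$. Put
\[
\Lambda=(m\bar B)^{-1/2},\qquad K_j=\Lambda\bar B_j,\qquad Y_t=B_t\Lambda .
\]
Since $\bar B\preceq mI$ and $H\bar B\preceq I$, we have $K_j^2\preceq I$ and $K_jHK_j\preceq I/m$ for $j\le m$. From $B_t-\bar B_t=\sum_{s\le t}G^{t-s}(H-X_s)B_{s-1}$ we get
\begin{equation}\label{eq:Mn}
M^{(n)}:=\Lambda\sum_{t=1}^n(B_t-\bar B_t)\Lambda=\sum_{s=1}^nK_{n-s+1}(H-X_s)Y_{s-1}.
\end{equation}
The relative error to be bounded is $\|(\E W)^{-1/2}(W-\E W)(\E W)^{-1/2}\|\le2\|M^{(m)}\|$. Let $\tau$ be the first $n$ with $\|M^{(n)}\|>\varepsilon/2$. It is a stopping time, and it suffices to prove $\Prob(\tau\le m)\le\delta$.

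For a vector $v$, let $u=\Lambda v$ and $w_t=Y_tv$. Then $w_t-u=(I-X_t)w_{t-1}$, so
\[
\|w_t\|^2-2u^Tw_t\le\|w_{t-1}\|^2-\|w_{t-1}\|_{X_t}^2 .
\]
Summing up to $n<\tau$ gives
\[
\|Y_nv\|^2+\sum_{t=1}^n\|Y_{t-1}v\|_{X_t}^2\le2(1+\|M^{(n)}\|)\|v\|^2\le3\|v\|^2 .
\]
Let $\hat Y_t=1_{t<\tau}Y_t$. Then $\|\hat Y_t\|^2\le3$. The matrices $\hat Y_{t-1}^TX_t\hat Y_{t-1}$ are each at most $3\gamma I$, and their sum is at most $(3+3\gamma)I\preceq6I$. By Proposition~\ref{prop:compare} with $q=1/\gamma$, outside an event of probability $de^{-1/\gamma}$,
\begin{equation}\label{eq:pred}
\sum_{t<m}\hat Y_t^TH\hat Y_t\preceq18I .
\end{equation}

Fix $n$ and replace $Y$ by $\hat Y$ in the last sum of \eqref{eq:Mn}. Its terms are martingale differences of norm at most $2\gamma$. Since $\E(H-X)^2\preceq\gamma H$, its two predictable variations are bounded by
\[
3\gamma\sum_{j\le n}K_jHK_j\preceq3\gamma I\qquad\text{and}\qquad\gamma\sum_{t<n}\hat Y_t^TH\hat Y_t .
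\]
On $\{\tau=n\}$ this sum equals $M^{(n)}$. By Proposition~\ref{prop:tropp}(ii), the probability that $\tau=n$ and \eqref{eq:pred} holds is at most $2de^{-\varepsilon^2/(150\gamma)}$. Summing over $n$ gives $\Prob(\tau\le m)\le3dm\,e^{-\varepsilon^2/(150\gamma)}\le\delta$.
\end{proof}

\begin{theorem}\label{thm:svrg}
Apply Algorithm~\ref{alg} to SVRG with step size $h=\varepsilon_k^2/(150L\log(3dN/\delta))$, and let $\kappa=\frac14\min(1,Nh\mu)$. The following holds with probability at least $1-\delta$. If the $f_i$ are quadratic and $\lambda=0$, then for all $x_0\ne x^*$,
\[
\frac{\|\hat x-x^*\|}{\|x_0-x^*\|}\le\frac{5L}{\mu\kappa}\,e^{-k\sqrt\kappa/3}.
\]
For general $f_i$ and $\lambda=\|r_0\|^3$, the same bound holds for the limit superior of this ratio as $x_0\to x^*$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:svrg} with $\varepsilon=\varepsilon_k$. We have $\kappa I\preceq\bar A\preceq I$. Then apply Proposition~\ref{prop:extra} with $S=H^{1/2}$, for which $\chi^2\le L/\mu$.
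\end{proof}

For every $k\ge6\kappa^{-1/2}\log(10L/(\mu\kappa))$, the bound is at most $\frac12e^{-k\sqrt\kappa/6}$. Restarting from $\hat x$ with the same seed then contracts the error by $e^{-k\sqrt\kappa/6}$ every $k+1$ epochs, in a neighborhood of $x^*$. The resulting complexity is
\[
\tilde O\big((N+\sqrt{NL/\mu})\log(1/\alpha)\big),
\]
as for Katyusha. For nonquadratic functions this guarantee is local, and we give no estimate of the size of the neighborhood. Our analysis does not cover SAGA, or SVRG with last-iterate snapshots.

\subsection{Fresh samples}
We finally check that freezing the seed is what makes extrapolation work. The example below concerns a single run without restarts, and allows coefficients that depend on all the iterates and even on $x^*$.

\begin{proposition}\label{prop:fresh}
For each large integer $n$, there is a model \eqref{eq:step}--\eqref{eq:model} with $\zeta_t=0$, $\nu=2$, $d\le2n^{13}$ and $\theta=\Theta(n^{-2})$, and a point $z_0$, with the following property. Run $K=\lfloor n^2/(128\log n)\rfloor$ steps with independent samples. With probability $1-O(1/n)$, every $c$ with $\ones^Tc=1$ satisfies
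\[
\Big\|\sum_{t=0}^Kc_tz_t-x^*\Big\|\ge\frac16\|z_0-x^*\| .
\]
\end{proposition}
\begin{proof}
Let $\Delta$ be the tridiagonal matrix of size $n-1$ with diagonal $1/2$ and off-diagonal $-1/4$. Its spectrum lies in $[\theta,1]$, with $\theta=\sin^2(\pi/(2n))\ge n^{-2}$. Let $D=n^{13}$ and let $s$ be uniform in $\{\pm1\}^D$. Take
\[
X=\Delta\oplus\theta(I+\operatorname{diag}s),\qquad x^*=0,\qquad z_0=n^{-1/2}\ones\oplus D^{-1/2}\ones .
\]
Since $\|z_0\|\le\sqrt2$, it is enough to rule out $\|\sum_tc_tz_t\|\le1/4$. The second block will force $c$ to be small, and the first will force it to be large.

After scaling by $\sqrt D$, the coordinates of the second block are independent copies of $w_t=(1-\theta-\theta s_t)w_{t-1}\in[0,1]$, where $w_0=1$ and the $s_t$ are random signs. With $b_t=\sum_{i\ge t}c_i(1-\theta)^{i-t}$,
\[
\sum_{t=0}^Kc_tw_t=b_0-\theta\sum_{t=1}^Kb_ts_tw_{t-1}.
\]
The terms are orthogonal, and $\E w_{t-1}^2\ge(1-\theta)^{2K}\ge1/4$. Also $\|c\|\le2\|b\|$, because $c_t=b_t-(1-\theta)b_{t+1}$. The second moment matrix of $(w_0,\dots,w_K)$ is therefore at least $\theta^2I/16$. Its empirical version over $D$ copies has mean squared Frobenius error at most $(K+1)^2/D\le n^{-9}$, so it is at least $\theta^2I/32$ with probability $1-O(1/n)$. On this event, $\|\sum_tc_tz_t\|\le1/4$ implies $\|c\|\le\sqrt2/\theta$, and hence $\|c\|_1\le2n^3$.

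In the first block, $((I-\Delta)^t\ones)_j$ is the probability that a lazy random walk started at $j$ avoids $\{0,n\}$ for $t$ steps. For $n/4\le j\le3n/4$ and $t\le K$, Hoeffding's maximal inequality shows that it is within $2e^{-n^2/(32K)}\le2n^{-4}$ of $1$. If $\|c\|_1\le2n^3$, then at least $n/3$ coordinates of $\sum_tc_tz_t$ are at least $n^{-1/2}(1-4/n)\ge n^{-1/2}/2$. The norm of this vector is then at least $1/\sqrt{12}>1/4$, a contradiction.
\end{proof}

On this problem, any extrapolation of a run with fresh samples needs $\Omega(1/(\theta\log(1/\theta)))$ steps to divide the error by more than six. By \eqref{eq:complexity}, Algorithm~\ref{alg} needs $\tilde O(1/\sqrt\theta)$.

\section{Appendix}
\subsection{Auxiliary propositions}
All matrices below are real and of size $d\times d$, and $\E_t$ denotes conditional expectation along a filtration.

\begin{proposition}[\citealp{Beck}]\label{prop:faber}
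Let a compact convex set contain the numerical range of $T$ but not $0$. Let $\phi$ map its exterior conformally onto the exterior of the unit disc, with $\phi(\infty)=\infty$. For each $k$, some polynomial $p$ of degree at most $k$ satisfies $p(0)=1$ and $\|p(T)\|\le3|\phi(0)|^{-k}$.
\end{proposition}
Since $T$ is real, we may replace the coefficients of $p$ by their real parts.

\begin{proposition}[\citealp{JM}]\label{prop:jn}
Let $M_0=0,M_1,\dots,M_n$ be a matrix martingale. Suppose that almost surely, for all $t$, we have $\|M_t-M_{t-1}\|\le B$ and
\[
\E_t(M_n-M_t)^T(M_n-M_t)\preceq B^2I,\qquad\E_t(M_n-M_t)(M_n-M_t)^T\preceq B^2I .
\]
Then $\Prob(\|M_n\|>CqB)\le de^{-q}$ for all $q>2$.
\end{proposition}
\begin{proof}
Consider the algebra of bounded random matrices with the state $\frac1d\E\tr$. The assumptions bound the martingale BMO norm of $M_n$ by $\sqrt2B$. Theorem~1.1 of \citet{JM} gives $(\frac1d\E\tr|M_n|^q)^{1/q}\le cq\|M_n\|_{\mathrm{BMO}}$ for a universal $c$. Markov's inequality concludes.
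\end{proof}

\begin{proposition}[\citealp{Tr12,Tr11}]\label{prop:tropp}
\leavevmode
\begin{enumerate}
\item[(i)] If $V_1,\dots,V_m$ are independent, with $0\preceq V_t\preceq\nu I$ and $\E V_t=I$, then
\[
\Prob\Big(\Big\|\sum_tV_t\Big\|\ge2m\Big)\le d(e/4)^{m/\nu}\le de^{-m/(3\nu)}.
\]
\item[(ii)] Let $V_t$ be martingale differences with $\|V_t\|\le B$, and let $v$ be the larger of $\|\sum_t\E_{t-1}V_tV_t^T\|$ and $\|\sum_t\E_{t-1}V_t^TV_t\|$. Then for $s,v_0>0$,
\[
\Prob\Big(\Big\|\sum_tV_t\Big\|\ge s\ \text{ and }\ v\le v_0\Big)\le2d\exp\Big(-\frac{s^2/2}{v_0+Bs/3}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:compare}
Let $V_1,\dots,V_n$ be adapted, with $0\preceq V_t\preceq\beta I$ and $\sum_tV_t\preceq aI$ almost surely. Then for $q>0$,
\[
\Prob\Big(\Big\|\sum_t\E_{t-1}V_t\Big\|>2(a+\beta q)\Big)\le de^{-q}.
\]
\end{proposition}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E_{t-1}e^{-V_t/\beta}\preceq-\E_{t-1}V_t/(2\beta)$. By Lieb's concavity theorem, used as in \citet{Tr11}, the process
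\[
\tr\exp\Big(\frac1\beta\sum_{s\le t}\big(\tfrac12\E_{s-1}V_s-V_s\big)\Big)
\]
is a supermartingale started at $d$. On the event in the statement, its final value exceeds $e^q$.
\end{proof}

\begin{proposition}[{\citealp[Theorem~1]{BM13}}]\label{prop:bm}
In the setting of Theorem~\ref{thm:sgd}, one pass with $h=1/(4L)$ from a deterministic point $z_0$ satisfies
\[
\E\Big\|\frac1m\sum_{t<m}z_t-x^*\Big\|_\Sigma^2\le\frac4m\big(\sigma\sqrt d+\sqrt L\,\|z_0-x^*\|\big)^2 .
\]
\end{proposition}

\end{document}
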